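# Approximating the Unavoidable Loss in Online Stochastic Packet Scheduling with Agreeable Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an algorithm that only solves sampled scenarios can have, on every distribution, an expected loss comparable to that of the best online algorithm. Losses are measured against the offline optimum. The question is answered for packet scheduling with $K$ weight classes and agreeable deadlines (for instance, a common delay), when the remaining horizon can be sampled given the past. With $m$ samples in each of $n$ steps, the balancing algorithm B loses at most $\rho$ times the optimal online loss plus $O(n/m)$, however the arrivals are correlated. The constants depend only on the class weights: $\rho=2$ for two classes and $\rho\le 4^K\Gamma/6$ in general, where $\Gamma$ is the ratio of the largest to the smallest gap between consecutive weights. Three lower bounds are proved for algorithms that use scenarios only through marginal offline values. Deterministic memoryless ones, including the exact expectation algorithm E, have an unbounded ratio with two classes. A ratio linear in $\Gamma$ is necessary with four classes. Without agreeable deadlines, no finite ratio is possible.

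## 1 Introduction

Many online stochastic algorithms make a decision by sampling futures and solving them offline. Bent, Van Hentenryck, and Upfal [2] give a framework for such algorithms, which includes the expectation algorithm E and its consensus and regret approximations. Packet scheduling is their first application. Their analysis aims at an expected loss of $o(1)$ with respect to the offline optimum.

No such bound holds for all distributions. The analysis in [2] compares each decision with one optimal request, but this request usually depends on the future. Every online algorithm then incurs some loss, which may be linear in the horizon. Call the smallest expected loss of an online algorithm the *unavoidable loss*. The strongest statement one can hope for on all distributions is relative to this quantity. *Can an algorithm that only solves scenarios stay within a constant factor of the unavoidable loss?*

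Such a guarantee is much more demanding than a constant fraction of the optimal profit, since the algorithm must be nearly clairvoyant whenever any online algorithm is. There is also a reason to doubt that it exists. An offline solution ignores when information is revealed, so two decisions may look equally good in every scenario although only one leads to a state that is easy to handle online.

The closest earlier result known to us is a factor of 2 for admission control with one resource and two classes, due to Zhang, Shi, Qin, and Hua [13]. The state in that problem is a single number. In packet scheduling it is a set of packets, and an algorithm may be ahead of the optimal one on some classes and behind on others. Moreover, with three or more classes, a mistake can cause further mistakes that the optimal algorithm never risks.

This paper shows that the answer is nevertheless positive for the packet scheduling model of [2], and more generally for agreeable deadlines. Algorithm B reduces each step to two candidate decisions and randomizes so as to balance their risks. With $m$ samples per step over $n$ steps, its expected loss is at most $\rho$ times the unavoidable loss plus $O(n/m)$. The constants depend on the class weights, but not on the horizon, the delay, or the distribution. Each sample is processed by one linear scan.

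The paper also proves limits for algorithms that use scenarios only through marginal offline values. Algorithm E has no such guarantee, even with exact expectations. For each fixed $K\ge4$, the linear dependence of $\rho$ on the gap ratio $\Gamma$ is optimal. The assumption on the deadlines cannot be dropped. The dependence on $K$ is not settled: the upper bound is exponential and the lower bound is linear.

Section 2 describes the framework and Section 3 characterizes local losses. Sections 4 and 5 present and analyze algorithm B. Section 6 contains the lower bounds, and Sections 7 and 8 discuss related work and open issues.

## 2 The Online Stochastic Framework

*The Offline Problem* The horizon consists of steps $1,\dots,n$. A packet $p$ has an arrival time $a(p)$, a deadline $d(p)\in[a(p),n]$, and a class $c(p)\in\{1,\dots,K\}$, where $K\ge2$. The class weights satisfy $0=w_0<w_1<\dots<w_K$. We write
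$$g_k=w_k-w_{k-1},\qquad \Gamma=\max_k g_k/\min_k g_k .$$
At most one packet is served per step, and $p$ can be served once, in $[a(p),d(p)]$. The goal is to maximize the weight served.

Deadlines are *agreeable* if $a(p)<a(p')$ implies $d(p)\le d(p')$. This is assumed everywhere except in Theorem 4. It holds in [2], where all packets have the same delay. Packets are ordered by arrival time, then by deadline, with remaining ties fixed on arrival. Deadlines are nondecreasing in this order, and "first" always refers to it.

*The Online Problem* A finite set of packets is drawn from an arbitrary distribution that does not depend on the decisions. Packets are revealed on arrival, possibly with side information. At step $t$, a call to GETSAMPLE returns an independent scenario for steps $t+1,\dots,n$, drawn conditionally on everything revealed so far.

**Definition 1 (Unavoidable Loss).** *The loss of an online algorithm $\mathcal A$ is the optimal offline weight minus the weight served by $\mathcal A$. Its expectation is denoted by $\mathrm{Loss}(\mathcal A)$. The unavoidable loss $\mathrm{Loss}^*$ is the infimum of $\mathrm{Loss}(\mathcal A)$ over all online algorithms, including those that know the distribution and have unlimited time.*

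*Value-Based Algorithms* At step $t$, a scenario gives each set $S$ of available packets a *marginal value* $V(S)$. It is the increase in the optimal weight over steps $t+1,\dots,n$ when $S$ is added to the scenario.

**Definition 2 (Value-Based Algorithm).** *An online algorithm is value-based if its only access to the distribution is through the conditional law of the function $V$ at each step. It may use randomization and memory.*

For instance, given the set $S$ of available packets, algorithm E serves a packet $p$ maximizing $w_{c(p)}$ plus the average of $V(S\setminus\{p\})$.

## 3 The Structure of Local Losses

This section expresses the loss of an algorithm through $K$ walks on the integers. A run is viewed as a sequence of events: in each step, the packets arrive one at a time in order, and then a service takes place.

*Positions* Level $k$ consists of the packets of class at least $k$. Suppose that an algorithm holds a set $S$ of unserved packets and that $t$ is the next step to be served. Its *position* $Z_k$ is $t$ plus the largest number of level-$k$ packets of $S$ that can be served from step $t$ on. Positions start at $1$, end at $n+1$, and satisfy $Z_1\ge\dots\ge Z_K\ge t$. If the algorithm keeps all its unserved packets, they obey two rules.

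- **(P1)** If $p$ arrives and $c(p)\ge k$, then $Z_k\le d(p)+1$ beforehand and $Z_k$ becomes $\min(Z_k+1,d(p)+1)$. Other arrivals do not change $Z_k$.
- **(P2)** If a level-$k$ packet is served, $Z_k$ stays or moves down by one. At any other service, including an idle one, it stays or moves up by one.

For (P1), observe that $p$ has the latest deadline and that a largest schedule can be packed into steps $t,\dots,Z_k-1$. For (P2), removing one step or one packet shortens a largest schedule by at most one. Removing both step $t$ and a packet that can be served at $t$ shortens it by at least one.

*Thresholds* The *threshold* $L_k$ depends only on the input and is computed backwards through the events. After the last service, $L_k=n+1$. Going back over the service of step $t$, and over the arrival of a packet $p$ of level $k$, respectively, set
$$L_k\leftarrow\max(L_k,t+1),\qquad\quad L_k\leftarrow\min(L_k,d(p)+1)-1. \tag{1}$$
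Both maps are monotone and the second one decreases its argument. Hence $L_1\le\dots\le L_K$ at all times. During the service of step $t$, we use the thresholds in force just before it. They are at least $t+1$ and depend only on the arrivals after $t$.

A *unit* is an interval $[z,z+1]$ with $z$ an integer. At level $k$, it is *red* if it lies above $L_k$ and *blue* if it lies below $L_k$.

**Definition 3 (Level Loss).** *The level loss $\delta_k(t)$ is 1 if, during the service of step $t$, the position $Z_k$ moves up across a red unit, moves down across a blue unit, or stays although no level-$k$ packet is served. It is 0 otherwise.*

**Lemma 1.** *If the positions of an algorithm obey (P1) and (P2), its loss on every input is $\sum_t\sum_k g_k\delta_k(t)$.*

*Proof.* Fix $k$. Let $Q$ be the number of level-$k$ packets served so far plus $\min(Z_k,L_k)-t$, where $t$ is the next step to be served. The initial value of $Q$ depends only on the input, and its final value is the number of level-$k$ packets served. By (P1) and (1), each level-$k$ arrival increases $Q$ by one.

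Consider the service of step $t$. Let $Z,L$ be the position and threshold before it, and $Z^+,L^+$ those after it. Let $s\in\{0,1\}$ indicate whether a level-$k$ packet is served. Since $Z^+\ge t+1$ and $L=\max(L^+,t+1)$, we have $\min(Z^+,L^+)=\min(Z^+,L)-(L-L^+)$. Thus $Q$ decreases by
$$(L-L^+)+\big[\,1-s+\min(Z,L)-\min(Z^+,L)\,\big].$$
In each of the four cases of (P2), the bracket equals $\delta_k(t)$. The algorithm therefore serves $N_k-\sum_t\delta_k(t)$ packets of level $k$, where $N_k$ depends only on the input.

Consider the algorithm that always starts a largest schedule of its level-$k$ packets. Its position stays when it serves such a packet and otherwise crosses the blue unit $[t,t+1]$. It has no loss at level $k$, so $N_k$ is the largest number of level-$k$ packets that can be served.

The schedulable sets form a transversal matroid, in which the greedy basis contains a largest independent subset of every level. The offline optimum is thus $\sum_k g_kN_k$, and the lemma follows. $\square$

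The same proof applies from any intermediate state. Hence $\sum_k g_k\delta_k(t)$ is the *local loss* of [2]: the amount by which the decision at $t$ reduces the best total weight still achievable offline.

## 4 The Balancing Algorithm

Algorithm B maintains a *plan* $P$, a set of packets that can all still be served. Packets leaving the plan never return, and the positions of B are those of its plan. Arrivals are processed as follows.

```
ADDREQUEST(P, p, t)
1  P ← P ∪ {p};
2  if |P| > d(p) − t + 1
3     then discard the first packet of the lowest class in P;
```

A time $\tau\ge t$ is *tight* if exactly $\tau-t+1$ packets of $P$ have deadline at most $\tau$. The algorithm uses the penalties
$$\alpha_k=\sum_{j\le k}4^{k-j}g_j,\qquad \beta_k=\sum_{j\ge k}4^{j-k}g_j .$$
The sequence $\alpha$ is increasing, $\beta$ is decreasing, and
$$\alpha_k=w_k+3\sum_{j<k}\alpha_j,\qquad \beta_k=(w_K-w_{k-1})+3\sum_{j>k}\beta_j. \tag{2}$$
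If $P$ is empty, B idles. Otherwise it serves the packet returned by the following function, in which brackets denote indicators.

```
CHOOSEREQUEST-B(P, t)
1  h ← first packet of the highest class in P;
2  if no time is tight then return h;
3  τ ← smallest tight time;  F ← {p ∈ P | d(p) ≤ τ};
4  e ← first packet of the highest class in F;
5  f ← first packet of the lowest class in F;
6  if e = h then return h;
7  ℓ ← c(f);  u ← c(e) + 1;
8  for i ← 1 … m
9     do compute L_ℓ and L_u from GETSAMPLE([t+1, n]) by (1);
10       ξ_i ← β_u · [Z_u ≥ L_u];  η_i ← α_ℓ · [Z_ℓ ≤ L_ℓ];
11 q ← (Σ η_i) / Σ (ξ_i + η_i), or 1/2 if the denominator is 0;
12 with probability q return e;
13 discard f and return h;
```

A step that reaches line 7 is a *conflict*. Since $F$ is a prefix of $P$, a conflict has $\ell<u\le c(h)$. We say that B *goes up* in line 12 and *goes down* in line 13. Line 10 penalizes each of these decisions in the scenarios where it incurs a local loss, so B is value-based. Line 11 equalizes the expected penalties. We write $m=\infty$ for the version that uses exact conditional expectations in line 11.

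**Lemma 2.** *The plan is always schedulable and its positions obey (P1) and (P2). At a service, they move as follows.*

1. *If B goes up, the levels $k\ge u$ move up.*
2. *If B goes down, the levels $k\le\ell$ move down.*
3. *Whenever B serves $h$, the levels $k>c(h)$ move up across a blue unit. If B idles, all levels do so.*

*All other levels stay and have no level loss.*

*Proof.* An arrival $p$ has the latest deadline, so the only constraint it can violate is $|P|\le d(p)-t+1$. ADDREQUEST restores it. If nothing is discarded, (P1) is immediate. If a packet of class $j$ is discarded, the levels $k\le j$ were at $d(p)+1$ and stay there, while the levels $j<k\le c(p)$ were lower and increase by one.

A service preserves schedulability if no time is tight, or if it removes a packet of $F$. One of these always holds. Hence $Z_k$ is the current step plus the number of level-$k$ packets in $P$, which gives the listed moves. A level with no packet in $P$ crosses $[t,t+1]$, which is blue. $\square$

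## 5 Theoretical Analysis

Fix an online algorithm $\mathcal A$ that keeps all its unserved packets, which is no restriction. Run it on the same input as B, with independent random choices. Its positions and level losses are denoted by $Z'_k$ and $\delta'_k(t)$. *In each service, $\mathcal A$ moves first and B moves second.* Let
$$\rho=2\max\Big\{\max_{k<K}\frac{\alpha_k}{g_k},\ \max_{k>1}\frac{\beta_k}{g_k}\Big\},\qquad M=\max(\alpha_{K-1},\beta_2).$$
Then $\rho=2$ when $K=2$, and $\rho\le\frac23(4^{K-1}-1)\Gamma\le 4^K\Gamma/6$ in general.

*Comparing the Positions* The differences $D_k=Z_k-Z'_k$ may have different signs at different levels. The next lemma shows that, in a conflict, at least one of the two decisions moves B toward $\mathcal A$ at the level where that decision is tested.

**Lemma 3.** *In a conflict, after $\mathcal A$ has moved and before B moves, $D_\ell>D_u$.*

*Proof.* Call a packet *intermediate* if its class is in $[\ell,u-1]$. Let $N$ be the number of intermediate packets that have arrived and have deadline after $\tau$. We claim that all of them are in $P$.

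Algorithm B only serves a packet whose class is strictly higher than that of every earlier packet in the plan. It only discards a packet whose class is strictly lower than that of every earlier packet in the plan. An intermediate packet $p$ with $d(p)>\tau$ comes after $e$ and $f$, so both have been in the plan ever since $p$ arrived. Since $c(f)\le c(p)\le c(e)$, packet $p$ was neither served nor discarded.

All $\tau-t+1$ packets of $F$ are intermediate, so $Z_\ell-Z_u=\tau-t+1+N$. On the other hand, a schedule starting at $t+1$ contains at most $\tau-t+N$ intermediate packets. Hence $Z'_\ell-Z'_u\le\tau-t+N$. $\square$

*Markers* At each level, a marker $Y_k$ lies between $Z_k$ and $Z'_k$. Informally, B is responsible for the part of the difference between $Z_k$ and $Y_k$, and $\mathcal A$ for the rest. Markers start at 1 and follow three rules.

- **(M1)** At an arrival, $Y_k$ undergoes the same map as the positions in (P1).
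- **(M2)** When a position moves in a service, $Y_k$ stays, unless it would no longer lie between the two positions. In that case it moves with that position.
- **(M3)** As an exception, if B goes up and $Y_u<Z'_u$, then $Y_u$ also moves up by one. If B goes down and $Y_\ell>Z'_\ell$, then $Y_\ell$ also moves down by one.

Markers do not depend on the thresholds, so they are determined by the past.

*The Potential* With the convention that $[a,b]$ contains no unit when $b\le a$, define
$$\begin{aligned}
x_k&=\#\{\text{red units in }[Y_k,Z_k]\}=\min(Z_k-Y_k,\ Z_k-L_k)^+,\\
y_k&=\#\{\text{blue units in }[Z_k,Y_k]\}=\min(Y_k-Z_k,\ L_k-Z_k)^+,\\
\gamma_k&=\#\{\text{red units in }[Y_k,Z'_k]\}+\#\{\text{blue units in }[Z'_k,Y_k]\}.
\end{aligned}$$
Let $\bar x_k=\max_{j<k}x_j$ and $\bar y_k=\max_{j>k}y_j$. The potential is $\Phi=\Phi^++\Phi^-+\rho\sum_kg_k\gamma_k$, where
$$\Phi^+=\sum_{k>1}\beta_k\big[\bar x_k+2(\bar x_k-x_k)^+\big],\qquad \Phi^-=\sum_{k<K}\alpha_k\big[\bar y_k+2(\bar y_k-y_k)^+\big].$$
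It is nonnegative and initially zero. The terms $\gamma_k$ store mistakes of $\mathcal A$ that B may repeat. The term $(\bar x_k-x_k)^+$ provides for mistakes at level $k$ caused by earlier mistakes of B at lower levels.

Reversing the order of the levels and the direction of the integer line exchanges red with blue, up with down, $x$ with $y$, $\beta$ with $\alpha$, and $u$ with $\ell$. We call this the *mirror symmetry*.

**Lemma 4.** *The following statements about $\Phi^+$ hold, as do their mirror images for $\Phi^-$.*

- (a) *Suppose that $x_j$ becomes $(x_j-1)^+$ for all $j<i$, that $x_i$ stays or decreases by one, and that the other entries stay. Then $\Phi^+$ does not increase. If $x_i$ decreases and $i<K$, then $\Phi^+$ decreases by at least $\beta_{i+1}$.*
- (b) *Suppose that $i>1$, that each $x_j$ with $j\ge i$ stays or increases by one, and that the other entries stay. Then $\Phi^+$ increases by at most $3\sum_{k>i}\beta_k$. If $x_i$ increases and was smaller than $\bar x_i$, this bound improves by $2\beta_i$.*
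- (c) *Decreasing a single $x_k$ by one increases $\Phi^+$ by at most $\rho g_k$.*

*Proof.* (a) No $\bar x_k$ increases. For $k\le i$, either $\bar x_k$ is zero or it decreases by one, while $x_k$ decreases by at most one. For $k>i$, $x_k$ stays. Hence no term $(\bar x_k-x_k)^+$ increases. If $x_i$ decreases, so does $\bar x_{i+1}$.

(b) For $k\le i$, $\bar x_k$ stays and the bracket does not increase. Under the extra hypothesis, the bracket of level $i$ decreases by 2. For $k>i$, the bracket increases by at most 3.

(c) Only the bracket of level $k$, present when $k>1$, can increase. It does so by at most 2, and $2\beta_k\le\rho g_k$. $\square$

*Bounding the Changes of Potential* We first treat the events that do not involve a decision of B.

**Lemma 5.** *Arrivals do not increase $\Phi$, nor does the change of thresholds at the end of a service. The move of $\mathcal A$ at step $t$ increases $\Phi$ by at most $\rho\sum_kg_k\delta'_k(t)$.*

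*Proof.* Let $p$ arrive, let $d=d(p)$, and consider a level $k\le c(p)$. Both positions and the marker are at most $d+1$. By (1), each unit below $d$ is shifted up by one and keeps its color. The unit $[d,d+1]$ is red and is collapsed to a point. Thus $y_k$ stays and $\gamma_k$ does not increase. Moreover, $x_k$ becomes $(x_k-1)^+$ if $Z_k=d+1$ and stays otherwise. The levels $k\le c(p)$ with $Z_k=d+1$ form an initial segment, so Lemma 4(a) applies.

At the end of the service of step $t$, only units below $t+1$ change color. All positions and markers are then at least $t+1$, so $\Phi$ stays.

Now consider the move of $\mathcal A$, one level at a time. Suppose that $Z'_k$ moves from $z$ to $z+1$.

- If $Z_k\le z$, only $\gamma_k$ can change. It increases by one exactly when $[z,z+1]$ is red.
- If $Z_k>z$ and $Y_k>z$, only $\gamma_k$ can change, and it does not increase.
- If $Z_k>z$ and $Y_k=z$, the marker moves and only $x_k$ can change. It decreases by one exactly when $[z,z+1]$ is red.

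Using Lemma 4(c) in the last case, $\Phi$ increases by at most $\rho g_k\delta'_k(t)$. A downward move is the mirror image. $\square$

The *cost* of a move of B is its local loss plus the increase of $\Phi$ it causes. In a conflict, let
$$\xi=\beta_u\,[Z_u\ge L_u],\qquad \eta=\alpha_\ell\,[Z_\ell\le L_\ell]$$
be the penalties of line 10 for the actual future. Since $Z_\ell>Z_u$ and $L_\ell\le L_u$,
$$Z_\ell-L_\ell\ \ge\ Z_u-L_u+1. \tag{3}$$
In particular, at most one of $\xi$ and $\eta$ is nonzero, and $\xi+\eta\le M$.

**Lemma 6.** *Outside conflicts, the move of B has cost at most 0. In a conflict, the costs of going up and going down are bounded, respectively, by the entries of one of the pairs*
$$(-\xi,\ \eta),\qquad(\xi,\ -\eta),\qquad(\xi-\eta,\ \eta-\xi).$$
*Which pair applies is determined by the past, including the move of $\mathcal A$.*

*Proof.* Suppose that $Z_k$ moves from $z$ to $z+1$. There are four possibilities.

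- If $z\ge Z'_k$, then $x_k$ increases by one if $[z,z+1]$ is red and stays otherwise. Also $y_k$ remains 0 and $\gamma_k$ stays.
- If $z<Y_k$ and (M3) does not apply, then $y_k$ becomes $(y_k-1)^+$, $x_k$ remains 0, and $\gamma_k$ stays.
- If $z=Y_k<Z'_k$ and (M3) does not apply, then $x_k$ and $y_k$ remain 0 and $\gamma_k$ does not increase.
- If (M3) applies, then $k=u$ and $z\le Y_u<Z'_u$. Here $x_u$ remains 0, and $y_u$ stays or decreases by one. The unit $[Y_u,Y_u+1]$ leaves $[Y_u,Z'_u]$, so $\gamma_u$ does not increase. It decreases if $[z,z+1]$ is red.

Consequently, when all levels $k\ge i$ move up, no $\gamma_k$ increases, and $\Phi^-$ does not increase by the mirror image of Lemma 4(a). If all the units crossed are blue, $\Phi^+$ stays and there is no loss. The moves in Lemma 2(3) thus have cost at most 0. This proves the first claim and allows us to ignore these moves when B goes down.

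Suppose that B goes up. If $\xi=0$, then $Z_k\le Z_u<L_u\le L_k$ for all $k\ge u$. All units crossed are blue and the cost is at most 0. If $\xi>0$, the local loss is at most $w_K-w_{u-1}$, so the cost is at most $\beta_u$ by Lemma 4(b) and (2). Hence going up costs at most $\xi$ and, by symmetry, going down costs at most $\eta$. We now improve these two bounds.

*Case 1: $Y_u<Z'_u$.* If $\xi>0$ and B goes up, (M3) applies and $\gamma_u$ decreases. This saves $\rho g_u\ge2\beta_u$ and gives the first pair.

*Case 2: $Y_\ell>Z'_\ell$.* This is the mirror image of Case 1 and gives the second pair.

Assume from now on that neither case holds. Since markers lie between positions, $D_\ell>0$ implies $Y_\ell=Z'_\ell$, and $D_u<0$ implies $Y_u=Z'_u$.

*Case 3: $D_u\ge0$.* By Lemma 3, $D_\ell\ge D_u+1>0$. If $\xi>0$, then (3) gives
$$x_\ell=\min(D_\ell,\ Z_\ell-L_\ell)\ \ge\ \min(D_u,\ Z_u-L_u)+1\ \ge\ x_u+1 .$$
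Thus $x_u<\bar x_u$, and going up increases $x_u$. By Lemma 4(b), this saves $2\beta_u$ and gives the first pair.

*Case 4: $D_\ell\le0$.* This is the mirror image of Case 3 and gives the second pair.

*Case 5: $D_\ell>0>D_u$.* If $\xi>0$, then $x_\ell\ge1$ by (3). Since (M3) does not apply, going down replaces $x_k$ by $(x_k-1)^+$ for all $k\le\ell$. By Lemma 4(a), this saves $\beta_{\ell+1}\ge\beta_u$. Hence going down costs at most $\eta-\xi$. By symmetry, going up costs at most $\xi-\eta$. $\square$

*Bounding the Sampling Error* Algorithm B does not know which pair applies. Its probability $q$ is suitable for all three.

**Lemma 7.** *The expected cost of the move of B in a conflict is at most $2M/(m+1)$. It is at most 0 if $m=\infty$.*

*Proof.* Condition on the past, including the move of $\mathcal A$. This fixes the pair in Lemma 6. Let $\varphi(q;\xi,\eta)$ be $q$ times its first entry plus $1-q$ times its second. This function is linear in $(\xi,\eta)$, and its slope in $q$ is at most $2(\xi+\eta)$ in absolute value. For $a,b\ge0$ with $a+b>0$,
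$$\varphi\Big(\frac b{a+b};\,a,b\Big)\le0, \tag{4}$$
since the left side is $0$ for the first two pairs and $-(a-b)^2/(a+b)$ for the third. Also $\varphi(q;0,0)=0$. Taking $a=\mathbf E[\xi]$ and $b=\mathbf E[\eta]$ settles the case $m=\infty$.

For finite $m$, let $(\xi_0,\eta_0)=(\xi,\eta)$. Given what has been revealed, the earlier random choices of both algorithms are independent of the future. Hence the pairs $(\xi_i,\eta_i)$, $0\le i\le m$, are independent and identically distributed. Let
$$s_i=\xi_i+\eta_i,\qquad S=\sum_{i=0}^ms_i,\qquad \bar q=\frac1S\sum_{i=0}^m\eta_i,$$
where quotients by $S$ are 0 when $S=0$. Since $\bar q$ is symmetric in the $m+1$ pairs, linearity and (4) give
$$\mathbf E[\varphi(\bar q;\xi_0,\eta_0)]=\frac1{m+1}\,\mathbf E\Big[\varphi\Big(\bar q;\sum_{i=0}^m\xi_i,\sum_{i=0}^m\eta_i\Big)\Big]\le0 .$$
When $s_0>0$, we have $\bar q=(1-s_0/S)\,q+(s_0/S)(\eta_0/s_0)$, so $|q-\bar q|\le s_0/S$. Therefore
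$$\mathbf E[\varphi(q;\xi_0,\eta_0)]\le2\,\mathbf E[s_0^2/S]\le2M\,\mathbf E[s_0/S]\le\frac{2M}{m+1}.\qquad\square$$

*Bounding the Expected Loss* The lemmas combine into the main result.

**Theorem 1.** *For packet scheduling with $K$ classes and agreeable deadlines, and for every distribution, algorithm B with $m$ conditional samples per step satisfies*
$$\mathrm{Loss}(\mathrm B)\ \le\ \rho\cdot\mathrm{Loss}^*+\frac{2Mn}{m+1}.$$
*The last term vanishes when $m=\infty$.*

*Proof.* Add the changes of $\Phi$ over the run and take expectations. By Lemmas 1, 5, 6, and 7,
$$\mathrm{Loss}(\mathrm B)+\mathbf E[\Phi_{\rm final}]\le\rho\cdot\mathrm{Loss}(\mathcal A)+\frac{2Mn}{m+1}.$$
The potential is nonnegative and $\mathcal A$ is arbitrary. $\square$

The next corollary is immediate. It gives the $o(1)$ loss sought in [2] on all distributions for which such a loss is possible, although with more samples.

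**Corollary 1.** *Assume agreeable deadlines and fixed class weights. With $m\ge n$, algorithm B has expected loss $O(\mathrm{Loss}^*+1)$, and at most $2\,\mathrm{Loss}^*+2w_2$ for two classes. If $\mathrm{Loss}^*=o(1)$ and $m/n\to\infty$, its expected loss is $o(1)$.*

A weaker guarantee holds without classes: the loss per step is small whenever the unavoidable loss per step is small and $m$ is large.

**Corollary 2.** *Assume agreeable deadlines and arbitrary weights in $[0,1]$. For every $K\ge2$, algorithm B applied to weights randomly rounded into $K$ classes satisfies*
$$\frac{\mathrm{Loss}(\mathrm B)}n\le\frac2K+4^K\Big(\frac{\mathrm{Loss}^*}n+\frac1m\Big).$$
*If the parenthesis is at most $\varepsilon\le2^{-8}$, then $K=\lfloor\frac14\log_2\frac1\varepsilon\rfloor$ makes this bound $O(1/\log\frac1\varepsilon)$.*

*Proof.* Draw $U$ uniformly from $(0,1/K]$ and let $\theta_k=U+(k-1)/K$ for $1\le k\le K$. The class of a packet is the number of $\theta_k$ not exceeding its weight. Class $k$ receives weight $k/K$, and class 0 is ignored. Each weight changes by at most $1/K$, so the loss of B changes by at most $2n/K$.

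Let $\Delta(\theta)$ be the largest number of packets of weight at least $\theta$ that can be served, minus the number that $\mathcal A$ serves. As in Lemma 1, the true loss of $\mathcal A$ is $\int_0^1\Delta(\theta)\,d\theta$ and its rounded loss is $\frac1K\sum_k\Delta(\theta_k)$. The former is the mean of the latter over $U$. Apply Theorem 1 for each $U$, with the true weights as side information, and use $\rho\le4^K$ and $2M\le4^K$. $\square$

## 6 Lower Bounds

This section shows which features of Theorem 1 are necessary for value-based algorithms. The algorithms are given the exact law of $V$, so sampling errors play no role.

*Prices* The first two constructions use the model of [2] with delay 1: a packet can be served on arrival or one step later. An input is written as its sequence of batches of weights, and the horizon extends one step beyond the last possible batch.

At most one packet carried into a step $s$ is useful. If its weight is $z$, its marginal value is $(z-\lambda_s)^+$, where the *price* $\lambda_s$ is 0 after the last batch and
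$$\lambda_s=\operatorname{median}(b_1,b_2,\lambda_{s+1}).$$
Here $b_1\ge b_2$ are the two largest weights arriving at $s$, padded with zeros. Indeed, up to a term independent of $z$, the optimal weight from step $s$ on is by induction
$$\max\{z+(b_1-\lambda_{s+1})^+,\ \ b_1+(b_2-\lambda_{s+1})^+\},$$
and the first expression minus the second is $z-\lambda_s$. Thus the function $V$ at step $s-1$ is determined by $\lambda_s$. Serving the carried packet at step $s$ has local loss $(\lambda_s-z)^+$, and serving $b_1$ has local loss $(z-\lambda_s)^+$.

### 6.1 Deterministic Algorithms

Call a value-based algorithm *deterministic memoryless* if its decision is a fixed function of the law of $V$ and of the weights and remaining lifetimes of the available packets. We also require it to serve an undominated packet whenever one is available. A packet is dominated if a heavier available packet expires no later. Algorithm E with exact expectations and fixed tie-breaking is of this type.

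**Theorem 2.** *Consider delay 1 and weights 1 and 2. For every deterministic memoryless algorithm $\mathcal A$ and every integer $r\ge1$, there is a distribution on which $\mathrm{Loss}(\mathcal A)>0$ and $\mathrm{Loss}(\mathcal A)\ge\frac r2\,\mathrm{Loss}^*$.*

*Proof.* For $j\ge3$, consider the following situation $S_j$. A packet of weight 1 expires now and a packet of weight 2 has just arrived. The next price is 0 with probability $1/j$, 2 with probability $2/j$, and 1 otherwise. Algorithm $\mathcal A$ makes the same decision in infinitely many of these situations. Choose such indices $j_1>\dots>j_r$, with consecutive differences at least 2.

The distribution has $j_1$ equally likely outcomes and up to $r$ rounds of two steps. Exactly $j_i$ outcomes reach round $i$. Unless specified otherwise, the last round of an outcome is followed by the final batch $\{1,1\}$.

Suppose first that $\mathcal A$ serves weight 2 in these situations. Every round consists of the batches $\{2,1\},\{2\}$. Two outcomes go through all rounds and end with $\{2,2\}$. After each round, one other outcome ends with no further packet.

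In the first step of round $i$, $\mathcal A$ serves weight 2. By the median formula, it then faces $S_{j_i}$ and drops the light packet. It loses 1 on each of the $r$ outcomes that end with no further packet, so $\mathrm{Loss}(\mathcal A)\ge r/j_1$. Compare with serving the light packet at step 2 and the heaviest carried packet afterwards. This loses 1 on the two outcomes ending with $\{2,2\}$ and nothing on the others. Hence $\mathrm{Loss}^*\le2/j_1$.

Suppose now that $\mathcal A$ serves weight 1. The first round is $\{2,1\},\{2\}$ and the others are $\{1\},\{2\}$. One outcome goes through all rounds and ends with no further packet. After each round, two other outcomes end with $\{2,2\}$.

Again $\mathcal A$ faces $S_{j_i}$ in round $i$. It loses 1 on each of the $2r$ outcomes ending with $\{2,2\}$. Always serving the heaviest available packet loses 1 on the outcome with no final batch and nothing on the others. Hence $\mathrm{Loss}(\mathcal A)\ge2r/j_1$ and $\mathrm{Loss}^*\le1/j_1$. $\square$

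Algorithm E serves weight 2 in every $S_j$, so we may take $j_i=2(r-i)+3$. Its expected loss is then at least $1/3$, while $\mathrm{Loss}^*=O(1/n)$. With exact expectations, B loses $O(1/n)$ on the same distribution.

### 6.2 The Dependence on the Weights

**Theorem 3.** *Let $W\ge2$ be an integer. Consider delay 1 and the four weights $W-1$, $W$, $W+1$, and $H=2W$, so that $\Gamma=W-1$. For every value-based algorithm $\mathcal A$, there is a distribution on which $\mathrm{Loss}(\mathcal A)>0$ and $\mathrm{Loss}(\mathcal A)\ge\frac\Gamma2\,\mathrm{Loss}^*$.*

*Proof.* We use two distributions with $W+1$ equally likely outcomes. Both start with $\{H,W\},\{H\}$ and continue from step 3 as follows.

| Outcomes | Distribution I | Distribution II | $\lambda_2=\lambda_3$ |
|---|---|---|---|
| $1$ | $\{W-1,W-1\}$ | $\{H,W-1\},\{H\}$ | $W-1$ |
| $1$ | $\{W+1\},\{H\},\{H,H\}$ | $\{W+1,W+1\}$ | $W+1$ |
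| $W-1$ | $\{W+1\},\{H\},\{W,W\}$ | $\{H,W-1\},\{H\},\{W,W\}$ | $W$ |

The prices have the same law, so $\mathcal A$ behaves identically on both distributions in steps 1 and 2. Let $\pi$ be the probability that it carries the second packet of weight $H$ into step 3.

Suppose that it does so in I. The last two rows cannot be distinguished before step 5. If $\mathcal A$ serves $H$ at both steps 3 and 4, it loses at least 1 in the last row. Otherwise it loses at least $W-1$ in the second row. Hence $\mathrm{Loss}(\mathcal A)\ge\pi\frac{W-1}{W+1}$ on I.

Suppose that it carries nothing in II. The first and last rows cannot be distinguished before step 5. If $\mathcal A$ serves $H$ at both steps 3 and 4, it loses at least $W-1$ in the first row. Otherwise it loses at least 1 in the last row. Hence $\mathrm{Loss}(\mathcal A)\ge(1-\pi)\frac{W-1}{W+1}$ on II.

On I, always serving the heaviest packet incurs only the local loss $(W-\lambda_2)^+$. On II, serving $H$ first and the heaviest carried packet afterwards incurs only the local loss $(\lambda_2-W)^+$. Thus $\mathrm{Loss}^*\le\frac1{W+1}$ on both, and $\max(\pi,1-\pi)\ge\frac12$. $\square$

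These four weights belong to $\{1,\dots,2W\}$. For the weights $1,\dots,K$, the theorem therefore gives a lower bound of $\Omega(K)$.

### 6.3 Arbitrary Deadlines

**Theorem 4.** *Consider weights 1 and 2, with deadlines that need not be agreeable. For every value-based algorithm $\mathcal A$, there is a distribution over five steps on which $\mathrm{Loss}^*=0$ and $\mathrm{Loss}(\mathcal A)\ge1/4$.*

*Proof.* Two packets arrive at step 1: $p$, with weight 1 and deadline 3, and $p'$, with weight 2 and deadline 5. The rest of the input depends on a fair coin.

- In distribution I, two packets of weight 2 and deadline 4 arrive at step 2. On heads, a packet of weight 2 arrives at step 4 and one of weight 1 at step 5, each with deadline equal to its arrival time.
- In distribution II, a packet of weight 1 and deadline 2 arrives at step 2. On heads, three packets of weight 2 and deadline 5 arrive at step 3.

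In both distributions, the marginal values of $\{p\}$, $\{p'\}$, and $\{p,p'\}$ at step 1 are $1,2,3$ on tails and $0,1,1$ on heads. So the first decision of $\mathcal A$ has the same law in both. The offline optimum serves every packet on tails and has weight 9 on heads.

In I, the optimum is achieved online by serving $p$, then the packets with deadline 4, and $p'$ at step 5. In II, it is achieved by serving $p'$, then the packet with deadline 2, and then the heaviest available packets. Hence $\mathrm{Loss}^*=0$ in both.

Idling at step 1 loses at least 1 on heads. Suppose that $\mathcal A$ starts with $p'$ in I. Before the coin is revealed, it either drops $p$ and loses on tails, or serves $p$ and obtains at most 8 on heads. Suppose that it starts with $p$ in II. At step 2, it either drops the new packet and loses on tails, or serves it and obtains at most 8 on heads.

Thus not starting with $p$ costs at least $1/2$ in I, and not starting with $p'$ costs at least $1/2$ in II. One of these two events has probability at least $1/2$. $\square$

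## 7 Related Work

Chang, Givan, and Chong [5] applied the expectation method to packet scheduling, and the framework and local losses used here come from [2]. Mercier and Van Hentenryck [9] bound the loss of E by a global anticipatory gap plus a sampling error. By Theorem 2, any such bound for E can exceed the unavoidable loss by an arbitrary factor. For resource allocation under distributional assumptions such as independence, bounded or near-optimal losses are obtained in [1, 3, 11]. In particular, Besbes, Kanoria, and Kumar [3] show that a version of E inherits the guarantees of algorithms satisfying certain conditions. Cetin, Chen, and Goldberg [4] allow general correlations in packing problems, with an additive error proportional to the horizon.

The idea of balancing two opposite costs, and of charging one of them to the optimal policy, is taken from the inventory policies of Levi, Pál, Roundy, and Shmoys [7]. Zhang, Shi, Qin, and Hua [13] apply it to the loss against hindsight in admission control. They obtain a factor of 2 for two classes and extend their results to more classes under a fairness constraint. Line 11 of algorithm B is a weighted form of their regret-parity rule. What is new here is Lemma 3, which replaces the comparison of two scalar states, and the penalties and potential that control how mistakes spread across classes. No constraint is placed on the algorithm used for comparison. Sellke and Valiant [10] prove a guarantee of the same multiplicative kind for the mistakes of Thompson sampling in bandits.

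Plans, tight times, and the choice between an early packet and a heaviest one come from the competitive analysis of packet scheduling [6, 8, 12]. Those results, such as the randomized ratio of $4/3$ for agreeable deadlines [6], guarantee a fixed fraction of the offline profit and do not improve when the unavoidable loss is small.

## 8 Conclusion

This paper compared scenario-based algorithms with the best online algorithm in terms of their loss against the offline optimum. For packet scheduling with agreeable deadlines and fixed class weights, algorithm B is within a constant factor of the unavoidable loss on every distribution, up to a sampling term $O(n/m)$. The factor is 2 for two classes. Among value-based algorithms, no deterministic memoryless rule has such a guarantee, the factor must grow linearly with $\Gamma$ from four classes on, and no factor exists for arbitrary deadlines.

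Two issues remain open. For equally spaced weights, the best factor lies between $\Omega(K)$ and $O(4^K)$. Also, the analysis assumes exact samples of the whole remaining horizon, and it does not cover the truncated sampling horizons used in practice.
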